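# Every Lossless Code Defines a Denoiser

Claude

*Autonomous unpublished manuscript*

**Abstract**

We turn the definition of noise as the incompressible part of the data into a denoiser with a sharp error bound. From any lossless code for real sequences, given by positive conditional densities, we construct an explicit estimate of the signal. It needs no noise level and only one pass through the conditional distribution functions. Let $\hat\tau$ be the variance of the white normal noise whose entropy equals the code length of the data. For every signal in white normal noise of unknown variance $\tau$, the squared error per sample is with high probability at most $\hat\tau-\tau$, apart from terms that vanish as the sample grows when $\hat\tau/\tau$ stays bounded. A second term extends the bound to any noise of finite variance and finite entropy. The resulting bound is asymptotically the least one in these quantities that vanishes for pure white normal noise. With Kolmogorov complexity as the code length, the same inequality holds for all pairs of bounded integer sequences, up to logarithmic and rounding terms. Applied to a universal code for an added dither, the construction attains in probability the Bayes risk of every stationary ergodic signal of finite variance, in white normal noise whose variance is known or consistently estimated.

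keywords: minimum description length, denoising, entropy power, triangular maps, Kolmogorov complexity

## 1 Introduction

An observed sequence $x=x_1,\ldots,x_n$ can be written in infinitely many ways as a signal plus noise,

$$x=\bar x+\epsilon, \tag{1}$$

and a denoiser has to decide among them. Rissanen [14] proposed to leave the decision to data compression: whatever cannot be compressed is noise, and no noise variance should be supplied from outside. He carried this out for normal linear models, where the *Minimum Description Length* (*MDL*) principle leads to a threshold for wavelet coefficients. The proposal leaves a basic question open. Does a short code for the data imply that the signal can be recovered accurately? The criterion in [14] came with no such guarantee, and it was later found to retain too many coefficients when the noise is strong [15].

The answers known to us concern special codes or known noise. Risk bounds in terms of code length go back to Barron and Cover [3], who treat two-part codes. Leung and Barron [12] obtained sharp bounds for mixtures of least squares estimates in normal noise of known variance, and collections of linear models with unknown variance are treated in [2] and [9]. Donoho [5] showed, for memoryless sources and a known noise level, that the simplest sequence near the data behaves like a sample from the posterior, which doubles the Bayes risk. This use of lossy codes continues in [25] and [19], and in [26], which gives finite sample bounds for codebooks of fixed rate. Lossless codes were used in [21] for finite alphabets and a known channel. Vereshchagin and Vitányi [24] showed that ideal lossy compression of an individual sequence leaves a nearly random residual, which does not by itself place the result near the signal. Unknown normal noise is studied in [22] and [17] when the distribution of the data or of the signal is available.

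We give an answer for all lossless codes at once. Instead of selecting a model and calling its residuals noise, we take the compressed data themselves, put them into normal form, rescale them, and subtract them from $x$. To describe the result, write a code length as $\frac n2\ln(2\pi e\tau)$ and call $\tau$ its *entropy power*. Let $\hat\tau$ be the entropy power of the code length of the data, $\tau$ the mean square of the noise, and $\nu$ the entropy power to which the noise can be compressed when the signal is known. Then the root mean square error of our estimate $\hat x$ satisfies

$$\|\hat x-\bar x\|\le\sqrt{\hat\tau-\nu}+\sqrt{\tau-\nu}. \tag{2}$$

The first term measures what the code spends on anything other than the noise. The second measures how far the noise is from being incompressible. For incompressible noise $\nu=\tau$, and the squared error is at most $\hat\tau-\tau$. The estimate knows neither $\tau$ nor $\nu$, and the code need not be related to the way the data arose.

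We prove (2) in three forms. Theorem 1 gives it for every signal and all noise vectors outside a set of small volume. Theorem 2 gives it in the mean, for any noise of finite variance and entropy, and Theorem 3 shows that this form cannot be improved asymptotically. Theorem 4 gives it for all pairs of bounded integer sequences, with Kolmogorov complexities as the code lengths and with logarithmic and rounding terms. Theorem 5 then uses (2) to reach the Bayes risk for stationary ergodic signals in white normal noise of known or estimable variance.

The map we use is due to Rosenblatt [16] and Knothe [11], and the volume estimate in Lemma 1 is the one in Knothe's proof of the Brunn–Minkowski inequality. The computation in Section 2.1 is Talagrand's [23]. If the data have a known smooth density and the noise is white normal, a mean bound of the type $\hat\tau-\tau$ also follows from the estimator in [22] and Stam's inequality [20]. Transport maps have been used for denoising in [7] and [13], where the data are mapped onto the distribution of the signal rather than that of the noise.

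The bound has limits, which Theorem 3 shows to be unavoidable for bounds of this kind. It improves on the raw data only when $\hat\tau<2\tau$, that is, when the code spends less than half a bit per sample beyond the entropy of incompressible noise. Moreover, correlated or non-normal noise is partly compressible, and for such noise the second term in (2) need not vanish.

## 2 The Denoiser of a Code

Throughout, $n\ge3$, $\langle u,v\rangle=n^{-1}\sum_t u_tv_t$ and $\|u\|^2=\langle u,u\rangle$. A vector is *white normal* with variance $\tau$ if its components are independent and normal with mean zero and variance $\tau$. The standard normal density and distribution function are $\phi$ and $\Phi$. The ball $B(\tau)=\{\epsilon:\|\epsilon\|^2\le\tau\}$ has volume

$$|B(\tau)|=V\tau^{n/2},\qquad V=\frac{(\pi n)^{n/2}}{\Gamma(n/2+1)}\le(2\pi e)^{n/2}.$$

A *code* is a density $q(x)=\prod_t q_t(x_t|x^{t-1})$, where the conditional densities are positive Borel functions. A prefix code for quantized data gives one at the cost of one bit: spread each probability over its cell and mix with a normal density. The entropy power $\hat\tau=\hat\tau(x)$ is defined by

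$$-\ln q(x)=\frac n2\ln(2\pi e\hat\tau). \tag{3}$$

Let $F_t$ be the distribution function of $q_t$, and put

$$z_t=\Phi^{-1}\big(F_t(x_t|x^{t-1})\big),\qquad g_t=\frac{q_t(x_t|x^{t-1})}{\phi(z_t)},\qquad s=\Big(\prod_t g_t\Big)^{-1/n}. \tag{4}$$

The numbers $F_t$ are the ones an arithmetic coder computes. For fixed $x^{t-1}$ the map $x_t\mapsto z_t$ is an increasing, locally absolutely continuous bijection of the line, with derivative $g_t$ almost everywhere.

**Lemma 1** *Fix $\bar x$, and evaluate (4) at $x=\bar x+\epsilon$. For $a,b\ge0$, not both zero, and any Borel function $h\ge0$,*

$$\int h(a\epsilon+bz)\,(a+b/s)^n\,d\epsilon\le\int h(a\epsilon+bz)\prod_t(a+bg_t)\,d\epsilon=\int h(y)\,dy. \tag{5}$$

*In particular, $z$ is white normal with variance 1 when $x$ has density $q$.*

**Proof:** Substitute $y_n=a\epsilon_n+bz_n$ for $\epsilon_n$ with the earlier variables fixed, then $y_{n-1}$ for $\epsilon_{n-1}$, and so on. This gives the equality. The inequality holds because the geometric mean is superadditive, so that $\prod_t(a+bg_t)^{1/n}\ge a+b/s$. The last claim is the equality for $a=0$ and $b=1$, since $q(x)=\prod_t\phi(z_t)g_t$. ∎

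The next three subsections use $z$ as an estimate of the noise, under successively weaker assumptions.

### 2.1 Known Variance

Let $\bar x$ be fixed and $\epsilon=\sigma\xi$, where $\xi$ is white normal with variance 1. Let $p$ be the density of $x$, and suppose that the redundancy $E\ln(p/q)$ is finite. Then $Ez_t^2<\infty$, because $e^{z_t^2/4}$ is integrable under $q$. We have

$$\ln\frac{p(x)}{q(x)}=\sum_t\Big(\frac{z_t^2-\xi_t^2}2-\ln(\sigma g_t)\Big)\ge\sum_t\Big(\frac{z_t^2-\xi_t^2}2+1-\sigma g_t\Big).$$

Integration by parts gives $E\sigma g_t=E\xi_tz_t$, so the right side has mean $\frac n2E\|z-\xi\|^2$. Therefore

$$E\|(x-\sigma z)-\bar x\|^2\le\frac{2\sigma^2}n\,E\ln\frac{p(x)}{q(x)}. \tag{6}$$

This is the argument by which Talagrand [23] proved his transportation inequality. Read as a risk bound, it says that every code of small redundancy gives a good denoiser. It needs $\sigma$, however, and it needs the noise to be exactly normal.

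### 2.2 Unknown Variance

We replace $\sigma$ by the number $s$ in (4), which the code itself provides. The *denoiser of the code* $q$ is

$$\hat x=x-\hat\epsilon,\qquad \hat\epsilon=sz. \tag{7}$$

Since $s^n=\prod_t\phi(z_t)/q(x)$, we get from (3)

$$s^2=\hat\tau e^{1-\|z\|^2},\qquad \|\hat\epsilon\|^2=\hat\tau\,\|z\|^2e^{1-\|z\|^2}\le\hat\tau. \tag{8}$$

So the mean square of the residuals is never more than the entropy power. Small residuals are of course easy to obtain by fitting the noise. The main theorem says that (7) does not fit the noise, whatever the code. It concerns the inequality

$$\|\hat x-\bar x\|\le\sqrt{\hat\tau-\nu}+\sqrt{\|\epsilon\|^2-\nu}, \tag{9}$$

which we regard as failing if either radicand is negative.

**Theorem 1** *For every code, every signal $\bar x$ and all $\tau,\nu>0$, the set of $\epsilon\in B(\tau)$ for which (9) fails at $x=\bar x+\epsilon$ has volume at most*

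$$40n^3\,(\nu/\tau)^{n/2-1}\,|B(\tau)|=40n^3\,(\tau/\nu)\,|B(\nu)|. \tag{10}$$

**Proof:** Put $\Delta=\|\hat x-\bar x\|=\|\epsilon-\hat\epsilon\|$ and

$$\mu=\min_{0\le\lambda\le1}\big\{(1-\lambda)\|\epsilon\|^2+\lambda\hat\tau-\lambda(1-\lambda)\Delta^2\big\}. \tag{11}$$

For $P,Q\ge0$ the infimum of $P/\lambda+Q/(1-\lambda)$ over $0<\lambda<1$ is $(\sqrt P+\sqrt Q)^2$. Taking $P=\|\epsilon\|^2-\nu$ and $Q=\hat\tau-\nu$, and checking $\lambda=0,1$ separately, we see that (9) holds if and only if $\mu\ge\nu$. The expression in braces equals

$$\|(1-\lambda)\epsilon+\lambda\hat\epsilon\|^2+\lambda(\hat\tau-\|\hat\epsilon\|^2), \tag{12}$$

and by (8) both terms are nonnegative.

The claim is trivial for $\nu\ge\tau$. Let then $\rho=\sqrt{\nu/\tau}<1$, take $\epsilon\in B(\tau)$ with $\mu<\nu$, and let $\lambda$ attain the minimum. With $a=1-\lambda$ and $b=\lambda s$ we have

$$\|a\epsilon+bz\|<\sqrt\nu,\qquad a+b/s=1,\qquad \lambda(\hat\tau-\|\hat\epsilon\|^2)<\nu. \tag{13}$$

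The first relation gives $\lambda\|\hat\epsilon\|\le2\sqrt\tau$, and the third then gives $\lambda^2\hat\tau\le5\tau$. Since $s^2\le e\hat\tau$, it follows that $b\le3.7\sqrt\tau$.

Suppose first that $\|z\|\le n$. Round $a$ up to a positive multiple $a'$ of $\rho/n$, and $b$ up to a positive multiple $b'$ of $\sqrt\nu/n^2$. Then

$$\|a'\epsilon+b'z\|\le(1+2/n)\sqrt\nu,\qquad a'+b'/s\ge1. \tag{14}$$

For a fixed pair $(a',b')$, apply Lemma 1 with $h$ the indicator of a ball. It shows that the vectors $\epsilon$ satisfying (14) have volume at most $(1+2/n)^n|B(\nu)|\le e^2|B(\nu)|$. The number of pairs is at most $(n/\rho+1)(3.7n^2/\rho+1)\le5.1n^3/\rho^2$. This case therefore contributes at most $38n^3\rho^{-2}|B(\nu)|$.

Suppose next that $\|z\|>n$, and put $\beta=n^2e^{1-n^2}$, so that $n\beta<1/100$. By (8), $\|\hat\epsilon\|^2\le\beta\hat\tau$, and by (13), $\lambda\hat\tau\le2\nu$.

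If $\lambda\le1/n$, then $\lambda^2\|\hat\epsilon\|^2\le2\beta\nu/n\le\nu/n^2$, and (13) gives $\|\epsilon\|\le\frac{n+1}{n-1}\sqrt\nu$. Such vectors have volume at most $8|B(\nu)|$.

If $\lambda>1/n$, then $\hat\tau\le2n\nu$, that is, $q(x)\ge(4\pi en\nu)^{-n/2}$. By Lemma 1 and the Chernoff bound for the $\chi^2$ distribution, the event $\|z\|>n$ has probability at most $\beta^{n/2}$ under $q$. Such vectors therefore have volume at most $(4\pi en\beta\nu)^{n/2}\le\nu^{n/2}\le|B(\nu)|$.

The total is at most $(38n^3\rho^{-2}+9)|B(\nu)|$, which is less than (10). ∎

A member of a set of volume (10) can be described, given $\bar x$, with about $\frac n2\ln(2\pi e\nu)$ nats. So the theorem says that either (9) holds or the noise can be compressed. No probability enters the statement. For random noise we get the following.

**Corollary 1** *Let $\bar x$ be fixed, and let the density of $\epsilon$ be a nonincreasing function of $\|\epsilon\|$, as for white normal noise of any variance. For $0<\delta<1$ put $\kappa=(\delta/40n^3)^{2/(n-2)}$. With probability at least $1-\delta$,*

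$$\|\hat x-\bar x\|\le\sqrt{\hat\tau-\kappa\|\epsilon\|^2}+\sqrt{1-\kappa}\,\|\epsilon\|. \tag{15}$$

**Proof:** Such a density is a mixture of uniform densities on balls $B(\tau)$. In $B(\tau)$ the event $\mu<\kappa\|\epsilon\|^2$ implies $\mu<\kappa\tau$. By Theorem 1 this has probability at most $40n^3\kappa^{n/2-1}=\delta$. ∎

For $\delta=1/n$ we have $1-\kappa=O(n^{-1}\ln n)$. Thus in white normal noise of variance $\tau$,

$$\|\hat x-\bar x\|^2\le\hat\tau-\tau+o_P(1) \tag{16}$$

whenever $\hat\tau$ is bounded in probability. Here $o_P(1)$ denotes a term that tends to zero in probability. The unknown $\tau$ is the same for all codes, so the shortest code has the best bound (16). This gives the *MDL* principle a precise role in denoising.

### 2.3 Arbitrary Noise

We now allow the noise to be correlated, non-normal, and dependent on the signal.

**Theorem 2** *Let $(\bar x,\epsilon)$ have any joint distribution for which $\tau=E\|\epsilon\|^2$ and the conditional differential entropy $h(\epsilon|\bar x)$ are finite. Put*

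$$D=\frac n2\ln(2\pi e\tau)-h(\epsilon|\bar x),\qquad \nu=\tau\exp\Big\{-\frac{2\,(D+\ln(110n^3))}{n-2}\Big\}.$$

*Then for every code $E\hat\tau\ge\nu$, and*

$$\sqrt{E\|\hat x-\bar x\|^2}\le\sqrt{E\hat\tau-\nu}+\sqrt{\tau-\nu}. \tag{17}$$

**Proof:** By Theorem 1 the set $\{\mu<u,\ \|\epsilon\|^2\le t\}$ has volume at most $40n^3Vtu^{n/2-1}$, for every $\bar x$. Put $\alpha=n/(2\nu)$ and integrate this bound against $\alpha e^{-\alpha u}\,\tau^{-1}e^{-t/\tau}\,du\,dt$. We get

$$\int e^{-\alpha\mu-\|\epsilon\|^2/\tau}d\epsilon\le40n^3V\tau\,\Gamma(n/2)\,\alpha^{1-n/2}=40n^3\frac\tau\nu(2\pi\nu)^{n/2}.$$

The entropy is at most the mean code length for the normalized integrand. Hence

$$\frac n2\ln(2\pi e\tau)-D\le\frac{nE\mu}{2\nu}+1+\ln\frac{40n^3\tau}{\nu}+\frac n2\ln(2\pi\nu),$$

or

$$\frac n2\Big(\frac{E\mu}\nu-1\Big)\ge\Big(\frac n2-1\Big)\ln\frac\tau\nu-D-\ln(40en^3)\ge0.$$

So $E\mu\ge\nu$. Inequality (9) always holds with $\mu$ in place of $\nu$, and Minkowski's inequality completes the proof. ∎

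The number $D\ge0$ is the divergence of the noise from white normal noise independent of the signal. Apart from the logarithmic term, $\nu$ is the entropy power of $h(\epsilon|\bar x)$. The next theorem shows that equality in (17) is forced on any denoiser that removes pure noise.

**Theorem 3** *Let $0<\nu\le\min(T,\tau)$, and let $q$ be the white normal density with variance $T$. Let $f_n$ be any estimators with $E\|f_n(x)\|^2\to0$ when $x$ has density $q$. There are distributions of signal and noise with $E\hat\tau\to T$, $E\|\epsilon\|^2=\tau$ and $D=\frac n2\ln(\tau/\nu)$, for which*

$$\sqrt{E\|f_n(x)-\bar x\|^2}\to\sqrt{T-\nu}+\sqrt{\tau-\nu}.$$

**Proof:** Let $\xi$ and $\zeta$ be independent and white normal with variances 1 and $\nu$. Put

$$\bar x=\big(\sqrt{T-\nu}+\sqrt{\tau-\nu}\big)\,\xi,\qquad\epsilon=\zeta-\sqrt{\tau-\nu}\,\xi.$$

Then $E\|\epsilon\|^2=\tau$ and $h(\epsilon|\bar x)=\frac n2\ln(2\pi e\nu)$. The data $x=\sqrt{T-\nu}\,\xi+\zeta$ have density $q$, so $E\hat\tau=Te^{-1}(1-2/n)^{-n/2}\to T$. Since $E\|f_n(x)\|^2\to0$, the root risk has the same limit as $\sqrt{E\|\bar x\|^2}$. ∎

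Consider any rule for turning codes into denoisers, and any asymptotic bound for its root risk in terms of these three quantities that vanishes when they are equal. By Theorem 3 that bound is at least (17) at every point. In the extremal example the noise is correlated with the signal if $\tau>\nu$, and it is white normal and independent of the signal if $\tau=\nu$.

## 3 Denoising with Kolmogorov Complexity

The decomposition in [14] was modeled on Kolmogorov's sufficient statistics. In that setting we can remove the exceptional set of Theorem 1 and obtain an inequality for all sequences.

Let $\mathcal X=\{0,\ldots,M\}^n$ with $M\ge1$. Let $C(x)$ and $C(x|\bar x)$ be plain Kolmogorov complexities in bits, with $n$ and $M$ given. In this section logarithms are binary, and the entropy power of a length $\ell$ is $N(\ell)=2^{2\ell/n}/(2\pi e)$.

**Theorem 4** *There are a constant $c$ and an algorithm which, given $n$, $M$, $x\in\mathcal X$ and an integer $L\ge C(x)$, outputs $\hat x\in\mathcal X$ with the following property. For every $\bar x\in\mathcal X$ and every integer $\ell$ with $0\le\ell\le C(x|\bar x)-c\log(nM+L)$,*

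$$\|\hat x-\bar x\|\le\sqrt{N(L+2)-N(\ell)}+\sqrt{\big(\|x-\bar x\|+\tfrac12\big)^2-N(\ell)}+1. \tag{18}$$

Theorem 1 does not give this directly. The code built from $C$ is not computable, so its exceptional vectors cannot be listed and need not have short descriptions. We overcome this with the exponential potential used for on-line load balancing in [1].

**Proof:** The set $A=\{x\in\mathcal X:C(x)\le L\}$ can be enumerated, and it has fewer than $2^{L+1}$ elements. Put $T=N(L+2)$. A *test* is a triple $i=(\bar x,j,\ell)$ with $\bar x\in\mathcal X$ and integers $0\le j\le nM^2$, $0\le\ell\le L$. Let $Q$ be the number of tests, and define

$$\tau_i=\big(\sqrt{j/n}+\tfrac12\big)^2,\qquad\nu_i=N(\ell),\qquad\rho_i=\sqrt{T-\nu_i}+\sqrt{(\tau_i-\nu_i)_+},\qquad W_i=720n^3(M+1)^22^\ell.$$

Compute a rational number $r_i$ in $[\rho_i+\frac12,\rho_i+1]$. A pair $(x,\xi)\in\mathcal X^2$ *fails* the test $i$ if $n\|x-\bar x\|^2=j$ and $\|\xi-\bar x\|>r_i$. This condition is decidable.

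We first show that a random assignment $x\mapsto\xi(x)$ with few failures exists. Let $q$ be the average of a white normal density and the uniform density on the unit cubes centered at the points of $A$. On these cubes $q\ge2^{-L-2}$, so $\hat\tau\le T$. For $x\in A$ let $u$ be uniform on $[-\frac12,\frac12)^n$. Apply (7) to $x+u$, clip the components to $[0,M]$, round them to integers, and call the result $\xi(x)$. Clipping and rounding add at most $\frac12$ to the distance from any $\bar x\in\mathcal X$.

If $(x,\xi(x))$ fails the test $i$, then $\epsilon=x+u-\bar x$ lies in $B(\tau_i)$ and violates (9) with $\nu=\nu_i$. The cubes are disjoint, $\tau_i\le(M+1)^2$, $\nu_i\ge1/18$ and $|B(\nu_i)|\le2^\ell$. Theorem 1 therefore gives

$$\sum_{x\in A}P\big((x,\xi(x))\text{ fails }i\big)\le W_i. \tag{19}$$

The algorithm enumerates $A$. To each new element $x$ it assigns the first $\hat x\in\mathcal X$ that minimizes

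$$\Psi=\sum_i\Psi_i,\qquad\Psi_i=\Big(1+\frac1{2W_i}\Big)^{f_i},$$

where $f_i$ counts the pairs assigned so far, including the new one, that fail the test $i$. Let $\Psi_i^*$ and $\Psi^*$ be the values after the last element of $A$. The increase of $\Psi$ caused by $x$ is at most the mean increase that the random choice $\xi(x)$ would have caused. Since the $\Psi_i$ never decrease, this is at most

$$\sum_iP\big((x,\xi(x))\text{ fails }i\big)\frac{\Psi_i^*}{2W_i}.$$

Summing over $A$ and using (19), we get $\Psi^*-Q\le\Psi^*/2$. Hence $\Psi_i^*\le2Q$ and $f_i\le2W_i\log(2Q)$ for every test.

Suppose that $(x,\hat x)$ fails the test $(\bar x,j,\ell)$. Then $x$ is determined by $\bar x,L,j,\ell$ and its ordinal number among the failures of this test. As $\log Q$ is bounded by a polynomial in $nM+L$, we obtain

$$C(x|\bar x)<\ell+c\log(nM+L) \tag{20}$$

for a suitable constant $c$.

Now take $\bar x$ and $\ell$ as in the theorem, and $j=n\|x-\bar x\|^2$. If $c$ is large enough then $\ell\le L$, because $C(x|\bar x)\le C(x)+O(1)$. So $i=(\bar x,j,\ell)$ is a test. Since (20) is false, the pair $(x,\hat x)$ does not fail it, and $\|\hat x-\bar x\|\le\rho_i+1$. Finally, $\nu_i\le\tau_i$. Otherwise at most $|B(\tau_i)|\le2^\ell$ points of $\mathcal X$ would lie at the same distance from $\bar x$ as $x$, and (20) would hold. ∎

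Take $L=C(x)$. Call $\bar x$ an explanation of $x$ if both

$$C(x)-C(x|\bar x)\qquad\text{and}\qquad\frac n2\log\big(2\pi e\|x-\bar x\|^2\big)-C(x|\bar x)$$

are $o(n)$. The first condition holds for every signal that can be described with $o(n)$ bits, and the second says that the residuals are incompressible. Suppose that $\log M=o(n)$ and that the quantization is fine, so that $\|x-\bar x\|\to\infty$. Then (18) gives $\|\hat x-\bar x\|=o(\|x-\bar x\|)$ for every explanation, with one and the same $\hat x$. Incompressibility thus determines both the signal and the noise level to this accuracy. Unlike (7), the algorithm of Theorem 4 has no useful time bound.

## 4 Coding a Dither

The bound (17) is the best in terms of the code length of the data, but for a particular source it may exceed the Bayes risk. The gap can be closed by changing what is compressed. We add a little noise of our own, and we ask the code to describe it given the sum. Added noise has long been used to estimate the risk of a given estimator; see [8].

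Let $(\bar x_t)_{t\in\mathbb Z}$ be stationary and ergodic with finite variance. Let the noise be independent of it and white normal with variance $\tau$. The Bayes risk is

$$m=E\big(\bar x_0-E[\bar x_0\,|\,x_t,\ t\in\mathbb Z]\big)^2,$$

and $m<\tau$ because a linear estimate already does better than $x_0$. Draw an independent white normal vector $w$ with variance $\eta=\eta_n$, where $\eta\to0$ and $n\eta^2\to\infty$, and put $y=x+w$.

Let $q(w|y)$ be a code for $w$ that depends measurably on $y$. Denote the entropy power of its length by $\hat v$, and let $\hat w$ be the result of applying (7) to $w$ with $y$ held fixed. Put

$$G=\frac{(\eta-\hat v)_+}{\eta^2},\qquad u=\frac{\hat w}{\|\hat w\|}.$$

Quotients with a zero denominator are taken to be zero.

Fix a countable family $\mathcal F$ of bounded Lipschitz functions on the spaces $\mathbb R^{2k+1}$, $k\ge0$, that is dense in $L^2$ of every probability measure on each of them. Compactly supported piecewise multilinear functions with rational values on dyadic grids will do. For $\psi\in\mathcal F$ write $\psi_t=\psi(y_{t-k},\ldots,y_{t+k})$, with missing values set to zero. We call the code *universal* if, for each $\psi\in\mathcal F$, its length exceeds that of the independent normal code with means $\eta\psi_t$ and variance $\eta$ by at most $o_P(n\eta)$. Any mixture of these codes with fixed positive weights is universal.

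**Theorem 5** *Under these assumptions, for every universal code,*

$$\|y-\tau\sqrt G\,u-\bar x\|^2\le m+o_P(1), \tag{21}$$

$$\|y-u/\sqrt G-\bar x\|^2\le\frac{m\tau}{\tau-m}+o_P(1). \tag{22}$$

*The estimate in (22) does not use $\tau$. In (21) any consistent estimate may be substituted for $\tau$.*

**Proof:** Put $d=y-\bar x$, $S=\tau+\eta$ and $v=\eta-\eta^2/S$. Then

$$w=(\eta/S)\,d+\zeta, \tag{23}$$

where $\zeta$ is white normal with variance $v$ and independent of $(\bar x,y)$.

We first bound $G$ from below. For $\psi\in\mathcal F$, universality gives

$$\ln(\hat v/\eta)\le\|w\|^2/\eta-1-2\langle w,\psi\rangle+\eta\|\psi\|^2+o_P(\eta).$$

Here $\|w\|^2/\eta-1=O_P(n^{-1/2})$ and $\langle\zeta,\psi\rangle=O_P(\sqrt{\eta/n})$, and both are $o_P(\eta)$. Let $\psi^0=\psi(x_{-k},\ldots,x_k)$. By the Lipschitz property and the ergodic theorem, $\langle d,\psi\rangle\to E\epsilon_0\psi^0$ and $\|\psi\|^2\to E(\psi^0)^2$ in probability. With (23) this gives

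$$G\ge\frac2\tau E\epsilon_0\psi^0-E(\psi^0)^2-o_P(1).$$

The supremum of the constant on the right over $\mathcal F$ is $\tau^{-2}E\big(E[\epsilon_0\,|\,x_t,\ t\in\mathbb Z]\big)^2=(\tau-m)/\tau^2$. Hence

$$G\ge(\tau-m)/\tau^2-o_P(1), \tag{24}$$

and in particular $\hat v<\eta$ with probability tending to one.

Next condition on $(\bar x,y)$ and apply Corollary 1 to the decomposition (23), with $\delta=1/n$. We have $\kappa\|\zeta\|^2=v+o_P(\eta^2)$ and $(1-\kappa)\|\zeta\|^2=o_P(\eta^2)$. When $\hat v<\eta$ we also have $\hat v-v=\eta^2(1/S-G)\le\eta^2/\tau$. Squaring (15) and dividing by $\eta^2$ gives

$$\|\hat w/\eta-d/S\|^2\le1/S-G+o_P(1).$$

In particular $G\le1/\tau+o_P(1)$. Expanding the square and using $\|d\|^2=S+o_P(1)$, we get

$$\frac2S\langle\hat w/\eta,d\rangle\ge\|\hat w/\eta\|^2+G-o_P(1).$$

By (24), $G$ is bounded away from zero with probability tending to one. So $\hat w\ne0$, and the inequality of the arithmetic and geometric means gives $\langle u,d\rangle\ge\tau\sqrt G-o_P(1)$. For any $b\ge0$ that is bounded in probability,

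$$\|y-bu-\bar x\|^2=\|d-bu\|^2\le\tau-2b\tau\sqrt G+b^2+o_P(1).$$

For $b=\tau\sqrt G+o_P(1)$ the right side is $\tau-\tau^2G+o_P(1)$, and for $b=1/\sqrt G$ it is $1/G-\tau+o_P(1)$. Both claims now follow from (24). ∎

For known noise the Bayes risk can also be attained by other universal methods, such as [18]. Here it is attained by formula (7), with any universal code and no estimate of the signal distribution. The value in (22) is the one found in [22] for the best estimator of zero mean divergence when the distribution of the data is known. If the signal is bounded, then $\max_tx_t^2/(2\ln n)$ is a consistent, if slow, estimate of $\tau$, and (21) needs no knowledge of the noise level either.

## 5 Examples

We work out three examples. In the first the conditional densities are normal, with arbitrary means $p_t$ and standard deviations $\sigma_t$ computed from the past. Then $s$ is the geometric mean of the $\sigma_t$, and

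$$\hat x_t=x_t-\frac s{\sigma_t}(x_t-p_t).$$

Where the code expects large swings, as at the pulses of the speech signal in [14], the data are left almost untouched. If the $\sigma_t$ are constant, $\hat x_t$ is the prediction $p_t$. For a stationary normal process the least mean square prediction error equals the entropy power, so (16) is then asymptotically an equality.

In the other two examples the noise is white normal with a fixed variance $\tau$. We use a grid of $K$ variances, with successive ratios $e^{1/n}$, covering $[1/n,n]$, so that $K=O(n\ln n)$. Rounding maximum likelihood variances up to this grid adds at most $\frac12$ to a code length.

In the second example we are given a list of candidate signals $u_j$, with code lengths $L_j$ satisfying $\sum_je^{-L_j}=1$. Let $q$ be the mixture of white normal densities centered at the $u_j$, with weights $e^{-L_j}/K$ and variances on the grid. For every $j$ with $\|x-u_j\|^2\in[1/n,n]$,

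$$\hat\tau\le\|x-u_j\|^2\exp\{(2L_j+2\ln K+1)/n\}.$$

Suppose that $\|\bar x-u_j\|^2\le d_0$ and $L_j\le nR$ for some $j$, with $d_0$ and $R$ fixed. Then (16) gives

$$\|\hat x-\bar x\|^2\le(\tau+d_0)e^{2R}-\tau+o_P(1), \tag{25}$$

and the denoiser knows none of $\tau$, $d_0$ and $R$. For small $R$ this is about $d_0+2(\tau+d_0)R$. The bound in [26] for the nearest entry of a list of fixed rate is at least $d_0+8\tau R$.

For $d_0=0$ no denoiser that removes pure noise of every variance can improve (25) for all lists. To see this, take $\tau<T<\tau e^{2R}$ and draw $\lceil e^{nR}\rceil$ white normal entries with variance $T-\tau$. We use the soft covering theorem [10], [4]. It says that a random list whose rate exceeds the mutual information of a memoryless channel reproduces the output distribution, with vanishing expected total variation. Here the mutual information is $\frac12\ln(T/\tau)<R$. Hence there are lists for which a random entry plus noise cannot be told from pure noise of variance $T$, while the mean square of the entry tends to $T-\tau$ in probability. The squared error then tends to $T-\tau$, which can be taken arbitrarily close to $\tau(e^{2R}-1)$.

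The third example is the setting of [14], where $x$ is the vector of coefficients in an orthonormal basis. Let $q$ be the equal mixture, over $k=0,\ldots,n$ and all pairs of grid variances, of the independent codes in which each coefficient is normal with mean zero, having the first variance with probability $k/n$ and the second otherwise. The conditional densities are finite normal mixtures, so (7) takes polynomially many operations.

Take any set of $k$ indices, $0<k<n$. Let $A_1$ and $A_0$ be the mean squares of the coefficients inside and outside the set, and suppose that both lie in $[1/n,n]$. With $H$ the binary entropy in nats,

$$n\ln\hat\tau\le(n-k)\ln A_0+k\ln A_1+2nH(k/n)+2\ln\big((n+1)K^2\big)+1. \tag{26}$$

The first two terms are the leading terms of the criterion in [14], and the third corresponds to the cost of the index set added in [15]. By (15), the minimum of the corrected criterion is thus a bound for the error of the denoiser (7).

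Suppose, for instance, that the signal has $k$ nonzero coefficients, where $k\to\infty$ and $k/n\to0$, and that their mean square is at most $(n/k)^{o(1)}$. Take its support as the index set. Then $A_0\le\frac n{n-k}\|\epsilon\|^2$, and (26) gives $\ln(\hat\tau/\|\epsilon\|^2)\le(2+o_P(1))\frac kn\ln\frac nk$. Since $\ln n=o(k\ln(n/k))$, Corollary 1 yields

$$\|\hat x-\bar x\|^2\le(2+o_P(1))\,\tau\,\frac kn\ln\frac nk.$$

The constant 2 is that of the minimax risk for sparse vectors when $\tau$ and $k$ are known [6].

## References

[1] Aspnes, J., Azar, Y., Fiat, A., Plotkin, S., and Waarts, O. (1997), 'On-line Routing of Virtual Circuits with Applications to Load Balancing and Machine Scheduling', *J. ACM*, **44**, 486-504.

[2] Baraud, Y., Giraud, C., and Huet, S. (2009), 'Gaussian Model Selection with an Unknown Variance', *Annals of Statistics*, **37**, 630-672.

[3] Barron, A.R. and Cover, T.M. (1991), 'Minimum Complexity Density Estimation', *IEEE Trans. Information Theory*, **37**, 1034-1054.

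[4] Cuff, P. (2013), 'Distributed Channel Synthesis', *IEEE Trans. Information Theory*, **59**, 7071-7096.

[5] Donoho, D.L. (2002), 'The Kolmogorov Sampler', Technical Report, Department of Statistics, Stanford University.

[6] Donoho, D.L., Johnstone, I.M., Hoch, J.C., and Stern, A.S. (1992), 'Maximum Entropy and the Nearly Black Object', *J. R. Statist. Soc. B*, **54**, 41-81.

[7] García Trillos, N. and Sen, B. (2024), 'A New Perspective on Denoising Based on Optimal Transport', *Information and Inference*, **13**.

[8] Girard, D.A. (1989), 'A Fast "Monte-Carlo Cross-Validation" Procedure for Large Least Squares Problems with Noisy Data', *Numerische Mathematik*, **56**, 1-23.

[9] Giraud, C. (2008), 'Mixing Least-Squares Estimators when the Variance is Unknown', *Bernoulli*, **14**, 1089-1107.

[10] Han, T.S. and Verdú, S. (1993), 'Approximation Theory of Output Statistics', *IEEE Trans. Information Theory*, **39**, 752-772.

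[11] Knothe, H. (1957), 'Contributions to the Theory of Convex Bodies', *Michigan Math. J.*, **4**, 39-52.

[12] Leung, G. and Barron, A.R. (2006), 'Information Theory and Mixing Least-Squares Regressions', *IEEE Trans. Information Theory*, **52**, 3396-3410.

[13] Liang, T. (2025), 'Distributional Shrinkage I: Universal Denoiser Beyond Tweedie's Formula', arXiv:2511.09500.

[14] Rissanen, J. (2000), 'MDL Denoising', *IEEE Trans. Information Theory*, **46**, 2537-2543.

[15] Roos, T., Myllymäki, P., and Rissanen, J. (2009), 'MDL Denoising Revisited', *IEEE Trans. Signal Processing*, **57**, 3347-3360.

[16] Rosenblatt, M. (1952), 'Remarks on a Multivariate Transformation', *Ann. Math. Statist.*, **23**, 470-472.

[17] Shen, Z. (2026), 'A Statistical Theory for Blind Denoising: Minimax Estimation of the Noise Level from a Single Sample', arXiv:2609.33008.

[18] Sivaramakrishnan, K. and Weissman, T. (2008), 'Universal Denoising of Discrete-Time Continuous-Amplitude Signals', *IEEE Trans. Information Theory*, **54**, 5632-5660.

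[19] Song, D., Özgür, A., and Weissman, T. (2025), 'The Performance of Compression-Based Denoisers', arXiv:2512.14539.

[20] Stam, A.J. (1959), 'Some Inequalities Satisfied by the Quantities of Information of Fisher and Shannon', *Information and Control*, **2**, 101-112.

[21] Su, H.-I. and Weissman, T. (2010), 'Universal Lossless Compression-Based Denoising', *Proceedings of IEEE International Symposium on Information Theory*.

[22] Tachella, J., Davies, M., and Jacques, L. (2024), 'UNSURE: Self-Supervised Learning with Unknown Noise Level and Stein's Unbiased Risk Estimate', arXiv:2409.01985.

[23] Talagrand, M. (1996), 'Transportation Cost for Gaussian and Other Product Measures', *Geom. Funct. Anal.*, **6**, 587-600.

[24] Vereshchagin, N.K. and Vitányi, P.M.B. (2010), 'Rate Distortion and Denoising of Individual Data Using Kolmogorov Complexity', *IEEE Trans. Information Theory*, **56**, 3438-3454.

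[25] Weissman, T. and Ordentlich, E. (2005), 'The Empirical Distribution of Rate-Constrained Source Codes', *IEEE Trans. Information Theory*, **51**, 3718-3733.

[26] Zafari, A., Chen, X., and Jalali, S. (2025), 'Zero-Shot Denoising via Neural Compression: Theoretical and Algorithmic Framework', arXiv:2506.12693.
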